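\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An observer-free proof of exact recovery in\\ switched-linear system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a theorem of Bencherki, T\"urkay, and Ak\c{c}ay. It states that the discrete
states of a switched-linear system (SLS) of order $n$ are recovered from noiseless input-output data by
minimizing the number of parameter jumps in a regression and realizing the long constant pieces. As
printed, the theorem is false: a second-order example meets all of its hypotheses, and every minimizer
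gives a wrong answer. We correct three settings of the algorithm, namely the regression order, the length
threshold, and the clustering rule. The full conclusion is then proved, for every minimizer, under a
subset of the original hypotheses. Deadbeat observers and time-varying realization theory are replaced by
one polynomial identity and an exchange argument. The same proof covers the unmodified optimization
problem if the input is persistently exciting of order $3n$. A greedy variant also finds all switches.
The example shows that none of the three corrections can be omitted.\\

{\bf AMS:} 93B30, 93B15, 93C30.
\end{abstract}

\section{Introduction}

A switched-linear system (SLS) moves among finitely many linear time-invariant (LTI) submodels, called
discrete states, which share one continuous state. When only the input and the output are measured, the
submodels and the switching instants have to be estimated together. Most methods for this problem are
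designed for switched auto-regressive models with exogenous input (SARX) \cite{PJFV}. They do not apply
directly to state-space models. Just after a switch, the input-output equation mixes two submodels, so an
equivalent regression has more modes than the system itself \cite{PRGV}.

Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA} use a deadbeat observer to convert an SLS of order $n$ into
an SARX model of order $2n-1$. Their Algorithm~3 minimizes the number of parameter jumps, keeps the long
intervals on which the solution is constant, realizes a state-space model from each, and clusters the
results. Their main result, \cite[Theorem~4.1]{BTA}, asserts that this procedure recovers the discrete
states from noiseless data. It is the subject of this paper.

\subsection{Related work}

The minimum-jump formulation, the notion of a causally identifiable switch, and greedy segmentation were
developed for SARX models in \cite{OSLC}. A sum-of-norms formulation was given in \cite{OLB}. Excitation
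conditions for switched regressions were derived in \cite{Bako,MCCB}. In \cite{Bako}, spurious parameter
vectors are excluded by a pigeonhole argument: a vector that explains many samples explains many samples
of a single submodel. This argument was adapted to segmented data in \cite{ZY}, and we use it as well.

Rank conditions for detecting the switches of a state-space model appear in \cite{VCS}. In \cite{Bastug},
local modes of known order are identified recursively through kernel representations, under a lower bound
on the dwell time. Section~\ref{secgreedy} is close to this work and to the greedy algorithm of
\cite{OSLC}. The LTI facts that we need are classical \cite{HK,Ljung,WRMD}, and their proofs are included.
We are not aware of another proof, or of a correction, of \cite[Theorem~4.1]{BTA}.

\subsection{Motivation for an observer-free framework}

The derivation in \cite{BTA} passes through eleven lemmas, a proposition, and seven appendices. Most of
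this material describes the regression near a switch: time-varying observer Markov parameters, uniform
controllability and observability, and the relation between two switching sequences. The algorithm,
however, discards the short pieces that arise there. Away from the switches the system is LTI, and the
Cayley--Hamilton theorem supplies the regression. We therefore never model the transitions. We compare a
minimizer only with a local modification of itself.

\subsection{Contributions}

Theorem~4.1 of \cite{BTA} cannot be proved word for word, since Section~\ref{secexample} gives a
counterexample. Its derivation assumes that an optimal parameter sequence has no jump where the observer
sequence has none, and that its last $2n-2$ entries vanish on long segments. Neither property follows from
optimality. We keep the hypotheses and the conclusion, and correct the algorithm as follows. Here $\gamma$
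is the constant in the dwell-time hypothesis, whose value is left unspecified in \cite{BTA}.

\begin{center}
\begin{tabular}{lll}
\hline
 & Algorithm~3 of \cite{BTA} & Algorithm~1 below \\
\hline
Regression order & $2n-1$, then truncated to $n$ & $n$ \\
Length threshold & $\gamma+n+2$ & $\gamma/3$ \\
Clustering by & a scalar statistic & the transfer function \\
\hline
\end{tabular}
\end{center}

Theorem~\ref{main} proves exact recovery for every minimizer, with an explicit $\gamma$. Stability and
Assumptions~3.3, 3.4, and 4.1 of \cite{BTA} are not used. The order $2n-1$ may be kept, without
truncation, if the input is persistently exciting (PE) of order $3n$ instead of $2n+1$.
Theorem~\ref{greedy} reaches the same conclusion by a greedy segmentation, with the original threshold and
with every $\gamma$ that \cite{BTA} admits, including the smallest. The convex relaxation and the subspace
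method for short segments in \cite{BTA} are separate results, which we do not treat.

\subsection{Organization of the paper}

Section~\ref{secproblem} states the problem. Section~\ref{secarx} describes the data inside one segment.
The recovery theorem is derived in Section~\ref{secmain}, and the greedy variant in
Section~\ref{secgreedy}. Section~\ref{secexample} presents the counterexample, and
Section~\ref{secconc} concludes. Three textbook lemmas are proved in the appendices.

\section{Problem statement for the SLS identification}\label{secproblem}

We consider the single-input/single-output system
\begin{eqnarray}
x(k+1) &=& A_{\varphi(k)}x(k)+b_{\varphi(k)}u(k), \label{ssx}\\
y(k) &=& c_{\varphi(k)}^Tx(k)+d_{\varphi(k)}u(k), \qquad 1\le k\le N. \label{ssy}
\end{eqnarray}
The dimension $n$ of $x(k)$ is known. The initial state, the number $\sigma$, and the switching sequence
$\varphi(k)\in\{1,\dots,\sigma\}$ are unknown. Let ${\mathcal P}$ be the set of the discrete states
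${\mathcal P}_l=(A_l,b_l,c_l^T,d_l)$, and write
\[
G_l(\lambda)=c_l^T(\lambda I-A_l)^{-1}b_l+d_l=\frac{q_l(\lambda)}{p_l(\lambda)},
\qquad p_l(\lambda)=\det(\lambda I-A_l).
\]

All intervals below are intervals of integers. The {\em switches} $k_1<\dots<k_{i^*}$ are the instants
with $\varphi(k)\neq\varphi(k-1)$. With $k_0=1$ and $k_{i^*+1}=N+1$, the intervals $[k_i,k_{i+1})$ are the
{\em segments}. As in \cite{BTA}, the {\em dwell times} $\delta_i=k_{i+1}-k_i$ are defined for
$0\le i<i^*$. From \cite[Assumptions~2.1 and 3.1]{BTA} we retain the following.

\begin{assumption}\label{asys}
Each $G_l$ has McMillan degree $n$, each $\delta_i$ is at least $n$, and $k_{i^*}\le N-2n+1$.
\end{assumption}

\begin{problem}
From $u(k),y(k)$, $1\le k\le N$, {\em recover} ${\mathcal P}$, that is, return one realization from each
similarity class that occurs in ${\mathcal P}$, and nothing else.
\end{problem}

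The remaining hypotheses are introduced where they are needed.

\section{Transformation to an ARX model on a segment}\label{secarx}

Fix a regression order $m$ with $n\le m\le 2n-1$. For $k>m$, let
\[
z_m(k)=\big(u(k),\,u(k-1),\,y(k-1),\,\dots,\,u(k-m),\,y(k-m)\big)^T .
\]
To a vector $\theta=(\beta_0,\beta_1,\alpha_1,\dots,\beta_m,\alpha_m)^T$, said to be of order $m$, we attach
\[
P_\theta(\lambda)=\lambda^m-\sum_{j=1}^m\alpha_j\lambda^{m-j},\qquad
Q_\theta(\lambda)=\sum_{j=0}^m\beta_j\lambda^{m-j},\qquad G_\theta=\frac{Q_\theta}{P_\theta}.
\]

\begin{definition}
The vector $\theta$ {\em fits} on an interval if $y(k)=z_m^T(k)\theta$ at each instant $k>m$ of that
interval.
\end{definition}

Polynomials act on sequences through the forward shift, $(\lambda v)(k)=v(k+1)$. Thus $\theta$ fits at $k$
if and only if $(P_\theta y-Q_\theta u)(k-m)=0$. Let $\theta_l$ be the vector of order $m$ with
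$P_{\theta_l}=\lambda^{m-n}p_l$ and $Q_{\theta_l}=\lambda^{m-n}q_l$.

\begin{lemma}\label{lemCH}
If $\varphi=l$ on $[k,k+n]$, then $(p_ly-q_lu)(k)=0$. Hence $\theta_{\varphi(k_i)}$ fits on
$[k_i+n,k_{i+1})$ for $0\le i\le i^*$.
\end{lemma}

{\em Proof.} Given in Appendix~A.

\subsection{Model conversion ARX-to-state-space}\label{secreal}

Long division gives $G_\theta=\sum_{j\ge0}h_j\lambda^{-j}$, where
$h_j=\beta_j+\sum_{r=1}^j\alpha_rh_{j-r}$ and $\alpha_r=\beta_r=0$ for $r>m$. Form the Hankel matrix
${\mathcal H}=[h_{r+s-1}]_{r,s=1}^{2n}$ and a rank factorization
${\mathcal H}=\hat{\mathcal O}\hat{\mathcal R}$, for instance from its singular value decomposition. Let
$J_{\rm U}$ delete the first row and $J_{\rm D}$ the last row. Put
\[
\hat A=(J_{\rm D}\hat{\mathcal O})^\dag J_{\rm U}\hat{\mathcal O},\qquad \hat d=h_0,
\]
let $\hat b$ be the first column of $\hat{\mathcal R}$, and let $\hat c^T$ be the first row of
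$\hat{\mathcal O}$. This is the Ho--Kalman construction \cite{HK}. Algorithms~1--2 of \cite{BTA} reduce to
it when they are applied to a constant parameter vector.

\begin{lemma}\label{lemHK}
If Assumption~\ref{asys} holds and $G_\theta=G_l$, then $(\hat A,\hat b,\hat c^T,\hat d)$ is similar to
${\mathcal P}_l$.
\end{lemma}

{\em Proof.} Given in Appendix~B.

\subsection{Switch identifiability}

Assumption~4.3 of \cite{BTA} requires every switch to be identifiable from the data. We state it in the
form spelled out in \cite[Subsection~3.3]{BTA}.

\begin{assumption}\label{aid}
For $0\le i<i^*$, no vector of order $2n-1$ fits on $[k_i+n,k_{i+1}]$.
\end{assumption}

A vector of order $m$ can be padded with zeros, so no vector of order $m$ fits there either. In particular,
\begin{equation}\label{twosw}
\mbox{no vector of order $m$ fits on an interval containing two switches.}
\end{equation}

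\begin{remark}
In \cite{BTA}, identifiability is first defined through the parameter sequence of the observer. Each switch
is to be a change point of that sequence, and no single vector is to explain the data from the preceding
change point up to and including the switch. For $i\ge1$, the change point preceding $k_{i+1}$ is not
earlier than $k_i$. So (\ref{twosw}) holds under this reading too, and Section~\ref{secmain} uses only
(\ref{twosw}).
\end{remark}

\subsection{Persistence of excitation conditions}

A quasi-stationary input $u(k)$, $k\ge1$, is PE of order $\rho$ if the support of its power spectrum
contains at least $\rho$ frequencies.

\begin{assumption}\label{ape}
The input is PE of order $m+n+1$.
\end{assumption}

For $m=n$ this is \cite[Assumption~4.2]{BTA}. We use only its finite-time consequence.

\begin{lemma}\label{lemPE}
Under Assumption~\ref{ape} there is an integer $w\ge1$ with the following property: if $F$ is a real
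polynomial of degree at most $m+n$ and $Fu=0$ on $[s,s+w)$ for some $1\le s\le N$, then $F=0$. For a
multi-sine with $\nu\ge m+n+1$ spectral lines, one may take $w=\nu$.
\end{lemma}

{\em Proof.} Given in Appendix~C.

Set
\[
L=w+m+n .
\]
Suppose that $\varphi=l$ on $[s,s+L)$ and that $\theta$ fits on $[s+m,s+L)$. Then
$e=P_\theta y-Q_\theta u$ vanishes on $[s,s+w+n)$. By Lemma~\ref{lemCH}, $f=p_ly-q_lu$ vanishes on
$[s,s+w+m)$. Since $\deg p_l=n$ and $\deg P_\theta=m$, the sequence
\begin{equation}\label{identity}
p_l\,e-P_\theta f=(P_\theta q_l-p_lQ_\theta)\,u
\end{equation}
vanishes on $[s,s+w)$. The polynomial on the right has degree at most $m+n$, so it is zero by
Lemma~\ref{lemPE}. We have proved the following.

\begin{proposition}\label{prop}
Let Assumption~\ref{ape} hold and let $\varphi=l$ on $[s,s+L)$. If a vector $\theta$ of order $m$ fits on
$[s+m,s+L)$, then $G_\theta=G_l$.
\end{proposition}

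In \cite[Proposition~4.1]{BTA}, $\gamma$ is introduced as some constant for which
\begin{equation}\label{rank}
{\rm rank}\,[z_n(s)\;\cdots\;z_n(t)]=2n+1
\end{equation}
whenever $[s,t]\subset[k_i,k_{i+1})$, $i<i^*$, $s>n$, and $t-s\ge\gamma$. We call such a constant
{\em admissible}. Every $\gamma\ge L$ is admissible. To see this, let $v$ be orthogonal to the columns in
(\ref{rank}), and apply Proposition~\ref{prop} with $m=n$, and the same $w$, to $\theta_l+v$. It gives
$G_{\theta_l+v}=q_l/p_l$. Since $p_l,q_l$ are coprime and both denominators are monic of degree $n$, we get
$v=0$.

\section{Estimation of the discrete states}\label{secmain}

Consider sequences $\theta(k)$ of vectors of order $m$, indexed by ${\mathcal K}=[2n+1,N-2n+1]$. A
{\em jump} is an instant $k$ with $\theta(k)\neq\theta(k-1)$. A {\em piece} is a maximal interval on which
$\theta(k)$ is constant. The sparse optimization problem is
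\begin{equation}\label{opt}
\mbox{minimize the number of jumps subject to }\; y(k)=z_m^T(k)\theta(k),\;\; k\in{\mathcal K}.
\end{equation}
If $z_m(k)=0$ and $y(k)\neq0$, no vector fits at $k$. We then put $\theta(k)=*$, a symbol different from
every vector. This cannot happen at two consecutive instants, because $y(k)$ is an entry of $z_m(k+1)$.
With this convention a minimizer always exists. Our last hypothesis is \cite[Assumption~4.4]{BTA}.

\begin{assumption}\label{adwell}
For each $l$ there is an $i<i^*$ with $\varphi(k_i)=l$ and $\delta_i\ge\gamma+2n+2$.
\end{assumption}

Let $\gamma\ge6L$ and let $\hat\theta(k)$ be any minimizer of (\ref{opt}). Call a piece {\em long} if it
has at least $\gamma/3$ instants, and hence at least $2L$.

\medskip
{\em Every long piece yields a discrete state.} The value $\theta$ of the piece is a vector that fits on
it. By (\ref{twosw}), the piece contains at most one switch, so it meets at most two segments. One of them
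contains $L$ consecutive instants of the piece. If ${\mathcal P}_l$ is active there, then $G_\theta=G_l$ by
Proposition~\ref{prop}.

\medskip
{\em Every discrete state is obtained from a long piece.} Given $l$, take $i$ from
Assumption~\ref{adwell}. The interval $C=[k_i+2n,k_{i+1})$ lies in ${\mathcal K}$ and has more than
$\gamma$ instants. Overwrite $\hat\theta(k)$ by $\theta_l$ on $C$. The new sequence is feasible by
Lemma~\ref{lemCH}. All jumps between instants of $C$ have been removed, and at most two jumps have been
created, one at each end of $C$. By minimality, $\hat\theta(k)$ has at most two jumps between instants of
$C$. Thus $C$ meets at most three pieces, and one of them contains at least $\gamma/3$ instants of $C$.
That piece is long, and its value $\theta$ satisfies $G_\theta=G_l$ by Proposition~\ref{prop}.

\subsection{Clustering of the discrete states}

The transfer functions of the long pieces therefore form exactly the set $\{G_1,\dots,G_\sigma\}$. We put
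two values $\theta,\theta'$ in the same cluster when $G_\theta=G_{\theta'}$, that is, when
$P_\theta Q_{\theta'}=P_{\theta'}Q_\theta$. By Lemma~\ref{lemHK}, the cluster of $G_l$ is realized by a
model similar to ${\mathcal P}_l$. Models from different clusters are not similar, as their transfer
functions differ.

\begin{center}
\small
\begin{tabular}{l}
\hline
{\bf Algorithm~1. Estimation of ${\mathcal P}$ by sparse optimization}\\
\hline
{\bf Inputs:} $u(k),y(k)$ for $1\le k\le N$; the numbers $n$, $m$, $\gamma$\\
1: Find any minimizer of (\ref{opt})\\
2: Keep the values of the pieces with at least $\gamma/3$ instants\\
3: Cluster these vectors by their transfer functions\\
4: Realize one vector from each cluster as in Subsection~\ref{secreal}\\
{\bf Output:} the realizations from Step~4\\
\hline
\end{tabular}
\end{center}

This completes the proof of the main result.

\begin{theorem}\label{main}
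Let the data be generated without noise by (\ref{ssx})--(\ref{ssy}), and let $n\le m\le2n-1$. Suppose that
Assumptions~\ref{asys}, \ref{aid}, \ref{ape}, and \ref{adwell} hold with $\gamma\ge6L$. Then Algorithm~1
recovers ${\mathcal P}$, whichever minimizer is chosen in Step~1.
\end{theorem}

\begin{remark}
For $m=n$, every assumption of Theorem~\ref{main} is a hypothesis of \cite[Theorem~4.1]{BTA}, with $6L$ as
an explicit admissible value of its constant. Problem (\ref{opt}) is then the problem of \cite{BTA} with
the last $2n-2$ entries of $\theta(k)$ set to zero. The numerical study in \cite{BTA} enforces this
structure by a heavy penalty. For $m=2n-1$, the problem of \cite{BTA} is unchanged, and the input has to be
PE of order $3n$. A similarity-invariant scalar statistic may be used in Step~3 whenever it separates the
distinct $G_l$.
\end{remark}

\section{Estimation of the switching sequence}\label{secgreedy}

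The constant $6L$ is not the smallest admissible one, and the jumps of a minimizer need not be switches.
Both drawbacks disappear if the data are segmented greedily, as in \cite{OSLC}, and $n$ samples are skipped
after each detected switch.

\begin{center}
\small
\begin{tabular}{l}
\hline
{\bf Algorithm~2. Greedy estimation of the switches and ${\mathcal P}$}\\
\hline
{\bf Inputs:} $u(k),y(k)$ for $1\le k\le N$; the numbers $n$, $\gamma$\\
1: Set $t_0=1$. Given $t_J$, let $t_{J+1}$ be the least $t\le N$ such that no vector\\
\quad\, of order $n$ fits on $[t_J+n,t]$. End the recursion if there is no such $t$\\
2: If $t_{J+1}-t_J\ge\gamma+n+2$, keep a vector of order $n$ that fits on $[t_J+n,t_{J+1})$\\
3: Apply Steps~3--4 of Algorithm~1 to the vectors kept\\
{\bf Outputs:} $t_1,t_2,\dots$ and the realizations\\
\hline
\end{tabular}
\end{center}

Let $m=n$. Suppose that $t_J=k_J$, which is true for $J=0$, and put $l=\varphi(k_J)$. By
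Lemma~\ref{lemCH}, $\theta_l$ fits on $[k_J+n,k_{J+1})$. If $J<i^*$, no vector fits on $[k_J+n,k_{J+1}]$ by
Assumption~\ref{aid}, so $t_{J+1}=k_{J+1}$. If $J=i^*$, the recursion ends. On a segment selected in
Step~2, (\ref{rank}) shows that $\theta_l$ is the only vector that fits. By Assumption~\ref{adwell}, every
$l$ occurs on such a segment. Lemma~\ref{lemHK} now gives the following.

\begin{theorem}\label{greedy}
Let the data be generated without noise by (\ref{ssx})--(\ref{ssy}), and let $\gamma$ be any admissible
constant. Under Assumptions~\ref{asys}, \ref{aid}, and \ref{adwell}, Algorithm~2 recovers ${\mathcal P}$
and all switches. It also determines the active discrete state, up to similarity, on each segment with
$\delta_i\ge\gamma+n+2$.
\end{theorem}

\section{Numerical example}\label{secexample}

This example can be checked by hand. Let $n=2$, ${\mathcal P}_1=(A,b,c^T,d)$, and
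${\mathcal P}_2=(A,b,-c^T,-d)$, where
\[
A=\begin{bmatrix}0&1\\ 1/2&0\end{bmatrix},\quad b=\begin{bmatrix}2\\ -1/4\end{bmatrix},\quad
c=\begin{bmatrix}1\\ 0\end{bmatrix},\quad d=-\frac12,\quad x(1)=\begin{bmatrix}2\\ 0\end{bmatrix}.
\]
Then
\[
G_1(\lambda)=-G_2(\lambda)=\frac{2\lambda-\lambda^2/2}{\lambda^2-1/2}.
\]
For all integers $k$, let $u(k)=1$ if $5$ divides $k$ and $u(k)=0$ otherwise. Let $\varphi$ take the values
$1,2,1$ on three segments, with $k_1\equiv k_2\equiv3\pmod 5$. Given any $\gamma$, choose each segment to
have at least $\max\{30,\gamma+6\}$ instants. The state runs periodically through $(2,0)$, $(0,1)$,
$(1,0)$, $(0,1/2)$, $(1/2,0)$. Hence
\begin{equation}\label{fir}
y(k)=\epsilon(k)\,\big(2u(k-1)+u(k-3)\big),
\end{equation}
where $\epsilon(k)=1$ if $\varphi(k)=1$ and $\epsilon(k)=-1$ otherwise.

\subsection{Verification of the hypotheses}

Assumption numbers in this subsection refer to \cite{BTA}. Both discrete states are stable and minimal, and
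the segments are long, which gives Assumptions~2.1, 3.1, and 4.4. The deadbeat gains are
$\mp(0,1/2)^T$, and the observer transfer functions are
\[
H_{\rm o}^{(1)}=\pm(2\lambda^{-1}-1/2),\qquad H_{\rm o}^{(2)}=\lambda^{-2}/2 .
\]
The second has degree two, and $c\neq-c$, which gives Assumptions~3.3b and 3.4ii. The polynomials in
Assumption~4.1 are $\pm(2\lambda-\lambda^2/2)$ and $\lambda^2-1/2$. They are coprime, and the latter is
stable. The input has five spectral lines, which gives Assumption~4.2. Finally, at either switch $K$,
\begin{equation}\label{clash}
z_3(K)=z_3(K-5),\qquad y(K)=-y(K-5)\neq0 .
\end{equation}
So no vector fits on $[K-5,K]$, and Assumption~4.3 holds under both readings.

\subsection{The regression order}

Take $m=2n-1=3$, as in \cite{BTA}. By (\ref{clash}), every feasible sequence has a jump in $(K-5,K]$ for
each of the two switches. The regression (\ref{fir}) is feasible and has two jumps. Thus every minimizer
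has exactly three pieces, of which the second contains $[k_1,k_1+5]$ and the third contains
$[k_2,k_2+5]$.

By (\ref{fir}), $y(K+5)=y(K)$. The regressors $z_3(K+5)$ and $z_3(K)$ differ in exactly one entry, namely
$y(K+3)=-y(K-2)\neq0$. Therefore
\begin{equation}\label{alpha}
\mbox{every vector that fits on $[K,K+5]$ has } \alpha_2=0 .
\end{equation}
On the last two pieces the denominator is thus $\lambda^3-\alpha_1\lambda^2-\alpha_3$, or
$\lambda^2-\alpha_1\lambda$ after the truncation in \cite{BTA}. Neither is divisible by $\lambda^2-1/2$, so
neither piece yields $G_1$ or $G_2$. At most one of the two discrete states is found. This refutes
\cite[Theorem~4.1]{BTA} for every minimizer and every $\gamma$, whatever the threshold. It also shows that
the order $m+n+1$ in Assumption~\ref{ape} cannot be lowered to $m+n$ in general.

\subsection{The threshold and the clustering rule}

Now take $m=2$, so that $w=5$ and $L=9$. Every feasible sequence still has a jump in $(K-5,K]$. It has
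another in $(K,K+8]$. Otherwise one vector would fit on $[K,K+8]$, and Proposition~\ref{prop} would give
$\alpha_2=1/2$, contrary to (\ref{alpha}). Hence at least four jumps are needed. Exactly four are obtained
by using
\[
y(k)=\tfrac12\,\epsilon(k)u(k)-\tfrac12\,y(k-2)
\]
on $[K,K+2]$ at both switches, and $\theta_{\varphi(k)}$ elsewhere. In this minimizer, the only piece with
transfer function $G_2$ has $\delta_1-3$ instants. Let $\gamma\equiv4\pmod5$ be arbitrarily large and
$\delta_1=\gamma+2n+2$. Then $\delta_1-3=\gamma+n+1$, and the threshold $\gamma+n+2$ discards
${\mathcal P}_2$.

The statistics proposed for clustering in \cite{BTA} are the sum of the moduli of the eigenvalues and the
${\mathcal H}_2$ norm. Each takes the same value on ${\mathcal P}_1$ and ${\mathcal P}_2$, so each merges
them. The convex variant in \cite[Theorem~6.1]{BTA} shares this step and needs the same correction.

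\section{Conclusions}\label{secconc}

Exact recovery of the discrete states rests on two facts. A vector that fits on enough consecutive samples
of one segment has the transfer function of that segment, by the identity (\ref{identity}). A minimizer
cuts the settled part of a segment into at most three pieces, since it could otherwise be improved. Neither
fact requires an observer or a model of the transitions. They yield the conclusion of
\cite[Theorem~4.1]{BTA} under its hypotheses, once the algorithm is corrected in the three places where it
fails.

\section*{Appendix A}

{\em Proof of Lemma~\ref{lemCH}.} Write $p_l=\sum_{j=0}^n\pi_j\lambda^j$ and
$G_l=\sum_{j\ge0}h_j\lambda^{-j}$, so that $h_0=d_l$ and $h_j=c_l^TA_l^{j-1}b_l$ for $j\ge1$. From
(\ref{ssx})--(\ref{ssy}),
\[
y(k+j)=c_l^TA_l^jx(k)+\sum_{r=0}^jh_{j-r}\,u(k+r),\qquad 0\le j\le n .
\]
Multiply by $\pi_j$ and sum over $j$. The state drops out because $p_l(A_l)=0$. The coefficient of
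$u(k+r)$ is $\sum_{j=r}^n\pi_jh_{j-r}$, which is the coefficient of $\lambda^r$ in $p_lG_l=q_l$. This
proves the first claim. The second follows from
$(P_{\theta_l}y-Q_{\theta_l}u)(k-m)=(p_ly-q_lu)(k-n)$.

\section*{Appendix B}

{\em Proof of Lemma~\ref{lemHK}.} We have ${\mathcal H}={\mathcal O}{\mathcal R}$, where ${\mathcal O}$ has
rows $c_l^TA_l^j$ and ${\mathcal R}$ has columns $A_l^jb_l$, $0\le j<2n$. By minimality, ${\mathcal O}$,
$J_{\rm D}{\mathcal O}$, and ${\mathcal R}$ have rank $n$. Two rank factorizations differ by an invertible
matrix $T$, so $\hat{\mathcal O}={\mathcal O}T^{-1}$ and $\hat{\mathcal R}=T{\mathcal R}$. Since
$J_{\rm U}{\mathcal O}=J_{\rm D}{\mathcal O}A_l$, we obtain $\hat A=TA_lT^{-1}$, $\hat b=Tb_l$,
$\hat c^T=c_l^TT^{-1}$, and $\hat d=d_l$.

\section*{Appendix C}

{\em Proof of Lemma~\ref{lemPE}.} Let $F\neq0$ have degree at most $m+n$. The mean power of $Fu$ is the
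integral of $|F|^2$ over the unit circle against the spectrum of $u$. It is positive, because $F$ cannot
vanish at $m+n+1$ points. So $Fu$ does not vanish on any half-line. Equivalently, for each $s$ the vectors
$(u(k),\dots,u(k+m+n))$, $k\ge s$, span $\mathbb{R}^{m+n+1}$. The first $w_s$ of them already span, for
some finite $w_s$. Take $w=\max_{s\le N}w_s$.

If $u$ has $\nu\ge m+n+1$ spectral lines, then $Fu$ is a nontrivial combination of $\nu$ distinct complex
exponentials. By the Vandermonde determinant, it cannot vanish at $\nu$ consecutive instants.

\begin{thebibliography}{99}

\bibitem{Bako}
Laurent Bako.
\newblock Identification of switched linear systems via sparse optimization.
\newblock {\em Automatica}, 47(4):668--677, 2011.

\bibitem{Bastug}
Mert Ba\c{s}tu\u{g}.
\newblock {\em Recursive Modeling of Switched Linear Systems: A Behavioral Approach}.
\newblock M.Sc. thesis, Istanbul Technical University, 2012.

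\bibitem{BTA}
Fethi Bencherki, Semiha T\"urkay, and H\"useyin Ak\c{c}ay.
\newblock Observer-based switched-linear system identification.
\newblock arXiv:2107.14571, 2021.

\bibitem{HK}
B.~L. Ho and Rudolf~E. Kalman.
\newblock Effective construction of linear state-variable models from input/output functions.
\newblock {\em Regelungstechnik}, 14:545--548, 1966.

\bibitem{Ljung}
Lennart Ljung.
\newblock {\em System Identification: Theory for the User}, 2nd edition.
\newblock Prentice-Hall, 1999.

\bibitem{MCCB}
Biqiang Mu, Tianshi Chen, Changming Cheng, and Er-Wei Bai.
\newblock Identification of switched linear systems: Persistence of excitation and numerical algorithms.
\newblock arXiv:2112.02802, 2021.

\bibitem{OLB}
Henrik Ohlsson, Lennart Ljung, and Stephen Boyd.
\newblock Segmentation of ARX-models using sum-of-norms regularization.
\newblock {\em Automatica}, 46(6):1107--1111, 2010.

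\bibitem{OSLC}
Necmiye Ozay, Mario Sznaier, Constantino~M. Lagoa, and Octavia~I. Camps.
\newblock A sparsification approach to set membership identification of switched affine systems.
\newblock {\em IEEE Transactions on Automatic Control}, 57(3):634--648, 2012.

\bibitem{PJFV}
Simone Paoletti, Aleksandar~Lj. Juloski, Giancarlo Ferrari-Trecate, and Ren\'e Vidal.
\newblock Identification of hybrid systems: A tutorial.
\newblock {\em European Journal of Control}, 13(2--3):242--260, 2007.

\bibitem{PRGV}
Simone Paoletti, Jacob Roll, Andrea Garulli, and Antonio Vicino.
\newblock Input-output realization of piecewise affine state space models.
\newblock In {\em 46th IEEE Conference on Decision and Control}, pages 3164--3169, 2007.

\bibitem{VCS}
Ren\'e Vidal, Alessandro Chiuso, and Stefano Soatto.
\newblock Observability and identifiability of jump linear systems.
\newblock In {\em 41st IEEE Conference on Decision and Control}, pages 3614--3619, 2002.

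\bibitem{WRMD}
Jan~C. Willems, Paolo Rapisarda, Ivan Markovsky, and Bart L.~M. De~Moor.
\newblock A note on persistency of excitation.
\newblock {\em Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{ZY}
Wenju Zheng and Hao Ye.
\newblock A two-stage identification method for switched linear systems.
\newblock arXiv:2407.02743, 2024.

\end{thebibliography}

\end{document}
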